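# Delay-Proof Building Evacuation: Schedules that Stay Strong when People Start Late

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the behavior-based framework of Mazumdar, Pal, Parisi and Subrahmanian, a planner announces a schedule that respects all capacities, but what the evacuees then do need not respect them. We ask what it costs to rule this out. A schedule is *τ-proof* if all capacities hold whenever each person is late by an individual amount of at most τ. Optimizing such schedules is NP-hard already for τ = 1, and merely retiming an optimal ordinary schedule can lose a factor linear in the number of people. We show that, with rerouting, a slowdown of 4τ suffices in every building whose edges take at most τ + 1 time units to cross. No factor below τ + 1 is possible. This lower bound is exact on bipartite layouts with unit travel times when τ = 1, and asymptotically sufficient on every fixed floor plan as τ grows. We also give a polynomial-time algorithm that exceeds a deadline by only O(τ) and comes within a logarithmic factor of the best τ-proof schedule.

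## 1. Introduction

Offices, hotels and airports sometimes have to be emptied at a few minutes' notice, and their occupants do not set off together. One person leaves at once, another finishes a call, and a third looks for a colleague. A plan that sends two people through a door at consecutive instants fails if the first of them hesitates.

Mazumdar et al. [1] make this gap between plan and outcome explicit. The planner announces a *strong* evacuation schedule, which obeys the capacities. A behavior model turns it into a *weak* one, which may not. In their Delayed Behavior Model everybody is late by the same amount, so no capacity is exceeded. Once delays differ, the weak schedule can count people as saved who could not all have fitted through a door.

This paper asks: *how much time must be given up so that the outcome is strong, whatever the individual delays are?* We assume only a known bound τ on the delays. We need no probabilities and no replanning.

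It is tempting to run the optimal schedule τ + 1 times more slowly. This fails because optimal schedules let a person step into a place at the moment its occupant steps out. Such moves form long chains, and a safety margin has to be paid at every link. Example 2 gives a building that can be emptied in three time units, but whose optimal routes need time Ω(τn) for n people once they are made τ-proof.

We prove three results, stated here for τ ≥ 1 and travel times at most τ + 1. The theorems cover all travel times.

1. Deciding whether a τ-proof schedule can meet a deadline is NP-complete, even in buildings where the ordinary problem is a maximum flow computation (Theorem 1).
2. Whatever number of people an ordinary schedule evacuates by time T, a τ-proof schedule evacuates by time 4τT. The factor is 2τ on bipartite layouts and τ + O(1) on any fixed floor plan, and it cannot be less than τ + 1 in general (Theorem 2). This is our main result.
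3. Given a deadline D and O(τ) extra time, we can evacuate an Ω(1/log n) fraction of the τ-proof optimum. With εD + O(τ) extra time the fraction is Ω(1/log(2 + 1/ε)) (Theorem 3).

The proof of the main result has two steps. A counting argument on cuts shows that the right to follow someone into a place can be traded, at no loss, for the right to cross that place without stopping. We then split each person into two halves, which gives enough room to break all chains, and recover whole people by flow integrality.

## 2. Related Work

Ford and Fulkerson [2] introduced flows over time. Minieka [3] studied flows that are optimal for all deadlines at once, and Hoppe and Tardos [4] solved the problem with many sources. Yu and LaValle [5] applied time-expanded networks to interchangeable agents. These works assume punctual execution. Our threshold arguments adapt the cuts over time of [2].

Atzmon et al. [6] defined k-robust plans for agents with individual destinations and gave exact solvers. A τ-proof schedule is the same notion for evacuees who may use any exit. For unit capacities and τ = 1 it amounts to forbidding the *following conflicts* of [7]. We know of no earlier bound, independent of the graph, on what this requirement costs in an evacuation.

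Bhaskar et al. [8] route trains from one source to one sink with a minimum headway. They approximate the makespan to within one headway by comparing with a flow over time whose demand is multiplied by the headway. Section 7 borrows this comparison. With one source, a set of disjoint paths can be kept busy throughout. This is no longer so when people start in many places and stand in each other's way.

Chen et al. [9] showed how to round static flows to trees, and we use one of their theorems. Golin et al. [10] studied tree-shaped flows over time with general capacities. Their guarantees lose polylogarithmic factors in both time and value.

Gottschalk et al. [11] studied flows over time in which an adversary delays edges rather than people. Capacities that bound the occupancy of an edge, as in [1], were studied by Melkonian [12].

| | This paper | [1] | [6] | [8] | [10] |
|---|:-:|:-:|:-:|:-:|:-:|
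| Safety margin between people | ✓ | × | ✓ | ✓ | × |
| Many starting places | ✓ | ✓ | ✓ | × | ✓ |
| Polynomial-time guarantee | ✓ | × | × | ✓ | ✓ |

*Table 1: Comparison with related work.*

## 3. Delay-Proof Evacuation Framework

### 3.1 Evacuation Schedules

A building graph G = ⟨V, E, EX, c, d⟩ has exits EX ⊂ V, positive integer capacities c on vertices and edges, and positive integer travel times d on edges [1]. A set P of n people starts on non-exit vertices, within the capacities, and each of them can reach an exit. Exits hold any number of people and are never left, so we treat them as one sink ω. We may assume c ≤ n.

Capacities are checked at integer times, and nobody resides on an edge of travel time 1. The *places* are the non-exit vertices and the edges with d(e) ≥ 2. Let M be their number.

**Definition 1 (Layout).** The *layout* is a digraph on the places and ω, with arc lengths ℓ. For each edge e and each ordering (a, b) of its ends, it has

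- an arc a → b of length 1 if d(e) = 1;
- arcs a → e and e → b of lengths 1 and d(e) − 1 otherwise.

Arcs leaving ω are omitted. The layout is *bipartite* if it is so after deleting ω.

For example, a grid with unit travel times has a bipartite layout. So does any building in which all travel times are at least 2.

A *weak evacuation schedule* es gives the position es_p(t) of each person p at each time t. In each step a person stays or follows an arc of the layout, and crossing an edge e takes at least d(e) steps. The schedule is *strong* (an SES) if no place x ever holds more than c(x) people and everybody eventually reaches ω. Thus we take the horizon t_max of [1] as large as needed.

We write N_es(D) for the number of people at ω at time D. Since schedules list every time point, all times count as unary in statements about running time.

### 3.2 Delay-Proof Schedules

**Definition 2 (τ-proof schedule).** An SES es is *τ-proof* if, for every choice of delays τ_p ∈ {0, …, τ}, the schedule that places each p at es_p(max{0, t − τ_p}) at time t is strong. OPT_τ(D) denotes the maximum of N_es(D) over τ-proof schedules.

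In particular, OPT_0(D) is the optimum over all SESs. The delays can be chosen separately for each person, which gives the following test.

**Proposition 1.** *An SES is τ-proof iff, for every place x and time t, at most c(x) different people are scheduled to be at x during [t − τ, t].*

The same test shows that a τ-proof schedule tolerates pauses along the way, provided nobody falls more than τ behind. Under every such behavior, at least N_es(D) people are out by time D + τ.

**Example 1.** A room holding n people is joined to an exit through a door vertex of capacity 1. Both edges have travel time 1. An SES empties the room by time n + 1. In a τ-proof schedule, different people visit the door at least τ + 1 time units apart. The last person therefore leaves no earlier than (n − 1)(τ + 1) + 2. □

**Example 2.** Let all capacities and travel times be 1. Take doors x_1, …, x_m adjacent to the exit, offices z_1, …, z_m, and a corridor path v_0, v_1, …, v_m. Join x_i to z_i and to v_i. Put one person in every office and one on each of v_0, …, v_{m−1}.

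The building can be emptied by time 3. The office workers occupy the doors at time 1, while the corridor shifts by one position. The people from the corridor occupy the doors at time 2.

These routes are forced. To finish by time 3, each door can serve at most two people. Door x_i must serve the person from z_i, and x_1 must serve the person from v_0. By induction, the person from v_{i−1} must pass through v_i and x_i.

In a τ-proof schedule with these routes, the person from v_{i−1} moves at least τ time units after the person from v_i. The evacuation then takes at least (m − 1)τ time units. □

Throughout the paper we use the parameters

$$\delta=\max\{1,\ \max_e d(e)-1\},\qquad \lambda=\max\{\tau,\delta\},\qquad g=\tau+\delta,\qquad w=\tau+1 .$$

Every arc of the layout has length at most δ.

### 3.3 Cells and Convoys

Split each place x into c(x) *cells* of capacity 1. For each arc x → x′ of the layout, join every cell of x to every cell of x′ (or to ω) by an arc of the same length. This is the *cell graph*. Give each person an initial cell of their own, and let O be the set of these cells.

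A movement of people through cells is *separated* if visits of different people to the same cell are always more than τ time units apart. A separated movement passes the test of Proposition 1.

**Lemma 1 (Convoys).** *Consider an in-tree of the cell graph whose root has an arc to ω. Let h(u) be the length of the path from cell u to ω through the tree. Suppose m people have initial cells in the tree with h ≤ H. Then a separated movement inside the tree evacuates m people by time H + (m − 1)g, while nobody else moves.*

**Proof.** Choose the m people in the tree with the smallest h, and number them 0, …, m − 1 in nondecreasing order of h. Person i enters each new cell u of their path at time H + ig − h(u), and reaches ω at time H + ig. This respects the travel times.

Person i is last present in any cell u of their path no later than H + ig − h(u) + δ − 1. Anyone with a larger number enters u at least τ + 1 time units after that. Any other person whose initial cell lies on the path of i has a smaller h, so was chosen and has a smaller number. □

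Shortest paths to ω form disjoint in-trees. Hence a separated movement that evacuates some people and leaves the rest in their initial cells extends to a τ-proof SES: wait τ time units and apply Lemma 1 to these trees. We will not mention this last step again.

## 4. Complexity of the Delay-Proof Evacuation Problem

With unit travel times, OPT_0(D) is a maximum flow value. One unit of individual delay already changes this. The reduction is in the style of those for length-bounded disjoint paths [13].

**Theorem 1.** *For every fixed τ ≥ 1, deciding whether OPT_τ(5) = n is NP-complete, even if all travel times and all non-exit capacities are 1.*

**Proof.** Membership in NP follows from Proposition 1. We reduce from satisfiability with each literal occurring at most twice, which is NP-complete [14]. Each vertex will have a level, and each edge will join consecutive levels.

For variable i, create vertices s_i, s′_i, o_i and an exit f_i, at levels −1, 0, 3 and 4. For each of its two literals L, add the path

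$$s_i,\ s'_i,\ r_{L,1},\ r_{L,2},\ o_i,\ f_i ,$$

where r_{L,j} has level j.

For each clause q, create a vertex a_q at level 0. If the j-th occurrence of L is in q, add a path of five edges from a_q to a new exit at level 5. Its vertex at level j is r_{L,j}, and its other inner vertices are new. Put one person on each s_i and one on each a_q.

(⇒) Given a satisfying assignment, send each variable person along the path of the false literal. Send each clause person along the path of a true occurrence. These paths are vertex-disjoint and have five edges each, so the schedule is τ-proof.

(⇐) Suppose a τ-proof schedule finishes by time 5. The person from s_i must go up one level at every step and end at an exit of level 4. So this person follows the path of one literal L, visiting r_{L,j} at time j + 1 and o_i at time 4. Declare L false and its negation true.

A clause person who used some f_i would visit o_i at time 3 or 4, which Proposition 1 forbids. So each clause person goes to level 5, ascending at every step, and visits some r_{L,j} at time j with L in the clause. By Proposition 1, the variable person is not there at time j + 1. Hence L is true. □

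## 5. Flow Networks for Evacuation Schedules

This section ignores arc lengths and counts moves in rounds. Lemmas 2 and 3 hold for any digraph in place of the cell graph.

### 5.1 Linkages

**Definition 3 (Round network).** Let Z be a set of cells and T ≥ 1. The network 𝒩(Z, T) has the sink ω and a node (u, k) for each cell u and 1 ≤ k ≤ T. The nodes with a given u form its *column*. There are *hold arcs* (u, k) → (u, k + 1). Each arc u → v of the cell graph gives the *move arcs*

- (u, k) → ω, if v = ω;
- (u, k) → (v, k), if v ∈ Z;
- (u, k) → (v, k + 1) for k < T, if v is a cell outside Z.

The *sources* are the nodes (u, 1) with u ∈ O. A *linkage* is a set of paths from sources to ω that are disjoint except at ω. We write ν(Z, T) for the largest size of a linkage.

A move arc leaving (u, k) is a move in round k. A cell outside Z may be entered in the round in which its occupant leaves, but the newcomer must then stop. A cell in Z may be entered only if it is empty when the round begins, but it may be crossed within the round.

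Given an SES, let people keep their cells while they stay in a place and take free cells when they arrive. Representing presence in u at time k − 1 by the node (u, k) shows that

$$\mathrm{OPT}_0(T)\le \nu(\emptyset,T). \tag{1}$$

A linkage is *clean* if it avoids the column of every unused source. The people who are not evacuated can then stand still.

**Lemma 2.** *Any linkage can be made clean in polynomial time, without adding move arcs and without changing its arcs into ω.*

**Proof.** Suppose the column of an unused source (u, 1) is met, and let (u, k) be its earliest used node. In the path through (u, k), replace the part before that node by hold arcs from (u, 1). The result is a linkage with fewer move arcs. Repeat. □

### 5.2 Trading Following for Crossing

Neither type of cell can imitate the other move for move. Nevertheless, no choice of Z is worse than Z = ∅.

**Lemma 3.** *For all Z and T, we have ν(Z, T) ≥ ν(∅, T).*

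**Proof.** By Menger's theorem, some set K of ν(Z, T) nodes other than ω meets every path from a source to ω in 𝒩(Z, T). Let R be the set of nodes reachable from a source by a path that avoids K. Then ω ∉ R. Every source, and every successor of a node of R, lies in R ∪ K.

Let r(u) and b(u) be the numbers of nodes of R and of K in the column of u. Put S = {u ∈ O : b(u) = 0}. Then r(u) = T for u ∈ S, while r(u) = 0 if u has an arc to ω. Define

$$y(u)=\begin{cases}b(u)-1& u\in O\setminus S,\\ b(u)&\text{otherwise.}\end{cases}$$

Thus y ≥ 0 and Σ_u y(u) = |K| − |O ∖ S|. We claim that every arc u → v between cells satisfies

$$r(u)\le r(v)+y(v)+1. \tag{2}$$

The move arcs map the nodes of R in column u injectively to nodes of R ∪ K in column v. The only possible exception is (u, T), which has no image when v ∉ Z.

- If v ∉ O, this gives r(u) − 1 ≤ r(v) + b(v) = r(v) + y(v).
- If v ∈ O, map the exceptional node, if there is one, to the source (v, 1). This node lies in R ∪ K and is not otherwise an image. So r(u) ≤ r(v) + b(v) ≤ r(v) + y(v) + 1.

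This proves (2).

Now take a linkage in 𝒩(∅, T), and one of its paths (u_1, 1), …, (u_m, m), ω with u_1 ∈ S. The quantity k + r(u_k) equals T + 1 at k = 1, and equals m ≤ T at k = m. Let k be the first index at which it is at most T. Then u_k ≠ u_{k−1}, and (2) gives

$$T<k-1+r(u_{k-1})\le k+r(u_k)+y(u_k).$$

So the path contains a node (u, k) with T − r(u) − y(u) < k ≤ T − r(u). Column u has at most y(u) such nodes. Hence at most Σ_u y(u) paths start in S. At most |O ∖ S| paths start elsewhere, so there are at most |K| in total. □

### 5.3 One-Way Steps

A set of arcs of the cell graph is *one-way* if no cell is both the head of one of its arcs and the tail of another. For a sequence A = (A_1, …, A_m) of one-way sets, let 𝒩[A] be the subnetwork of 𝒩(∅, m) that keeps all hold arcs and allows in round j only the moves in A_j.

**Lemma 4.** *A linkage in 𝒩[A] yields a separated movement in which, for each path entering ω in round j, one person exits at time jλ.*

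**Proof.** Make the linkage clean, and perform the moves of round j at time jλ. A person stays in every cell they enter for at least λ ≥ δ time points, so travel times are respected.

Suppose cell v is entered in round j. No arc of A_j leaves v, so the only successor of (v, j) is (v, j + 1). That node is taken by the newcomer, so (v, j) is unused. Any earlier occupant therefore left by round j − 1 and was last present no later than time (j − 1)λ − 1. This is more than τ before jλ. □

## 6. The Price of Delay-Proofness

**Theorem 2.** *For every building, initial state, τ ≥ 1 and T ≥ 1,*

$$\mathrm{OPT}_\tau(\rho T)\ \ge\ \mathrm{OPT}_0(T)$$

*holds for each of the following factors:*

- *(a) ρ = 4λ;*
- *(b) ρ = 2λ, if the layout is bipartite;*
- *(c) ρ = τ + Mδ.*

*In each case a τ-proof schedule that evacuates at least OPT_0(T) people by time ρT can be computed in polynomial time. No factor ρ < τ + 1 is valid for all instances, even with M = 2 and unit travel times.*

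**Proof.** The last statement follows from Example 1 as n grows. For the others, by (1) it suffices to evacuate ν(∅, T) people.

**(a)** Take a clean maximum linkage L_2 in 𝒩(∅, T), and delete the cells of its unused sources from the cell graph. We may thus assume that L_2 has |O| paths. By Lemma 3 with Z = O, the network 𝒩(O, T) also has a linkage L_1 with |O| paths.

Put two tokens in every cell of O, each standing for half a person. During T rounds, the first tokens follow L_1 while the second tokens stay in place. During T further rounds, the second tokens follow L_2. Between rounds, every cell holds 0, 1 or 2 tokens, and in the end all tokens are at ω. In each round a cell sends at most one token and receives at most one.

*Claim: a cell that both sends and receives in a round holds exactly one token when that round begins.*

Consider round k of the first phase and such a cell v.

- If v ∈ O, then (v, k) is entered by a move arc. It is therefore neither the start of a path nor entered by a hold arc. So v holds no first token, and it does hold its second token.
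- If v ∉ O, then v holds no second token. The first token that it sends was there when the round began, because a cell outside Z = O cannot be crossed within a round.

In the second phase the first tokens are gone, and no cell can be crossed within a round. A sending cell thus holds exactly one token. This proves the claim.

From now on we record only the number of tokens in each cell. The moves of a round form directed paths and cycles that are disjoint except at ω. Discard the cycles, which change no count. Color the arcs of each path alternately red and blue. Replace the round by two steps, performing first the red moves and then the blue ones.

Each color class is one-way, since no cell meets two arcs of the same color. Moreover, all counts remain in {0, 1, 2} between the two steps. A cell involved in one move has either its old count or its new count. A cell involved in two moves starts with one token by the claim, so it has 0 or 2.

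We have obtained a sequence A of 4T one-way sets. Giving each token weight 1/2 defines a flow in 𝒩[A] that sends one unit from every source to ω and at most one unit through every other node. By flow integrality, 𝒩[A] has a linkage with |O| paths. Lemma 4 evacuates these people by time 4λT.

**(b)** Let Z consist of the cells on one side of the bipartition. Let A_{2k−1} contain all arcs with tail outside Z, and let A_{2k} contain all arcs with tail in Z, for 1 ≤ k ≤ T. These sets are one-way.

Map (u, k) to (u, 2k) if u ∈ Z, and to (u, 2k − 1) otherwise. This takes each move arc of 𝒩(Z, T) to a move arc of 𝒩[A]. It takes each hold arc to two hold arcs whose middle node is not an image. Hence it takes linkages to linkages, and Lemmas 3 and 4 apply.

**(c)** Let Z contain all cells. By Lemmas 2 and 3, 𝒩(Z, T) has a clean linkage with at least ν(∅, T) paths. Cells of the same place have the same out-neighbors. We can therefore shortcut the paths so that, within a round, nobody leaves the same place twice. Each person then makes at most M moves per round.

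Perform a person's i-th move of round k at time (k − 1)ρ + τ + iδ. Consecutive moves of a person are at least δ apart. A cell entered in round k is used by nobody else in that round, so any earlier occupant left it by time (k − 1)ρ. The movement is thus separated, and it ends by time ρT. □

If travel times are at most τ + 1, then λ = τ, and the worst-case price lies between τ + 1 and 4τ. The term Mδ in (c) does not depend on τ, on the capacities or on the crowd. The case τ = 1 can be restated for interchangeable agents.

**Corollary 1.** *With unit capacities and travel times, forbidding anyone to enter a vertex at the moment it is vacated increases the minimum evacuation time by a factor of at most 4. On bipartite graphs the best possible factor is exactly 2.*

The schedule of Theorem 2 depends on T. At a further constant cost, one schedule serves all deadlines.

**Corollary 2.** *One can compute in polynomial time a τ-proof schedule es such that N_es(16λt) ≥ OPT_0(t) for every t.*

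**Proof.** Concatenate the sequences A from part (a) for T = 1, 2, 4, …, stopping when ν(∅, T) = n. This happens once T ≥ nM at the latest, since people can leave one at a time, nearest first. The block for T ends before round 8T. The network up to the end of that block has a linkage of size ν(∅, T), in which everybody waits until the block starts.

As in [3], admit the arcs into ω one block at a time, and each time augment the current linkage to a maximum one. An augmenting path never releases an arc into ω. So for every such T, at least ν(∅, T) paths of the final linkage end by round 8T. Apply Lemma 4, and for a given t use the first block with T ≥ t, or the last block if there is none. □

## 7. Solving the Problem for a Given Deadline

Theorem 2 slows down walking as well as queueing. When distances are long, the best τ-proof schedule may be much faster than that. We now compete with OPT_τ directly and leave the deadline almost unchanged.

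**Theorem 3.** *Given τ ≥ 0, a deadline D and an integer σ ≥ 4g, one can compute in polynomial time a τ-proof schedule es with*

$$N_{es}(D+\sigma)\ \ge\ \frac{\mathrm{OPT}_\tau(D)}{7+36\,\frac{g}{w}\,\ln\!\big(2+2\min\{n,\,D/\sigma\}\big)} .$$

Note that g/w = 1 for unit travel times, and g/w < 2 whenever δ ≤ τ.

### 7.1 An Upper Bound

For S ⊆ P, let F(S, t) be the maximum of Σ_Q f_Q (t − ℓ(Q)). Here Q ranges over the layout paths from the initial vertices of S to ω, the weights f_Q are nonnegative, and each place x carries total weight at most c(x). By linear programming duality,

$$F(S,t)=\min\Big\{\sum_x c(x)y(x)\ :\ y\ge 0,\ \ \ell(Q)+y(Q)\ge t\ \text{ for all such }Q\Big\}, \tag{3}$$

where y(Q) is the sum of y over the places of Q. Define

$$B(t)=\min_{S\subseteq P}\ \big(|P\setminus S|+F(S,t)/w\big).$$

The function B is nondecreasing. Informally, it is the number of people that an ordinary flow could evacuate if each person took up the room of w.

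F(S, t) is the value of a maximum flow over time from S with horizon t [2], and it is submodular in S [4]. A set attaining B(t) can therefore be found in polynomial time by submodular minimization [15].

**Lemma 5.** *OPT_τ(D) ≤ B(D + w).*

**Proof.** Fix a τ-proof schedule, a set S, and an optimal y in (3) for t = D + w. Let a(x) be the distance from the initial vertices of S to x when each arc x′ → x″ costs y(x′) plus its length. Then a(ω) ≥ D + w. Put J(x) = [a(x), a(x) + y(x)).

Consider a person of S who is out by time D. For each edge this person crosses, record the last time at the vertex before the crossing. If the edge is a place, also record the next time point. Finally record the arrival at ω, and erase closed subwalks. This gives a simple layout path x_0, …, x_m = ω and times t_i at which the person is at x_i, with

$$t_{i+1}\ge t_i+\ell(x_i\to x_{i+1}),\qquad t_m\le D .$$

Let θ ∈ [0, w). We have t_0 + θ ≥ 0 = a(x_0) and t_m + θ < a(ω). Let i be the last index with t_i + θ ≥ a(x_i). Then

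$$t_i+\theta+\ell(x_i\to x_{i+1})\ \le\ t_{i+1}+\theta\ <\ a(x_{i+1})\ \le\ a(x_i)+y(x_i)+\ell(x_i\to x_{i+1}),$$

so t_i + θ ∈ J(x_i). As θ was arbitrary, the sets [t_i, t_i + w) ∩ J(x_i) have total length at least w.

By Proposition 1, the intervals [t_i, t_i + w) of all people at a fixed place x cover each real number at most c(x) times. So w times the number of evacuated people of S is at most Σ_x c(x)y(x) = F(S, D + w). At most |P ∖ S| other people are evacuated. □

### 7.2 Realizing an Increment of the Bound

We use the following theorem of Chen et al. [9]. *Suppose the node demands of a digraph can be routed to its sinks with at most C units through each node. Then one can find in polynomial time a set of demands, worth at least a third of the total, and route them along disjoint in-trees rooted at the sinks, with at most C units through each node.*

**Lemma 6.** *For integers t ≥ 0 and C ≥ 1, one can compute in polynomial time a separated movement that evacuates at least (B(t + Cw) − B(t))/6 people by time t + 3Cg, while nobody else moves.*

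**Proof.** Let S attain B(t), and put H = t + 2Cw. Consider static flows in the layout in which each person of S sends at most one unit to ω and each place x carries at most Cc(x). Maximize

$$\Phi=\sum_Q f_Q\,(H-\ell(Q)).$$

This is a minimum-cost flow problem with integer data. Take an integral optimum, and let N be the number of people it routes.

*A lower bound on Φ.* By duality, Φ = C Σ_x c(x)y(x) + Σ_{p∈S} z_p for some y, z ≥ 0 such that ℓ(Q) + y(Q) + z_p ≥ H for every path Q of every p ∈ S. Let S′ = {p ∈ S : z_p ≥ Cw}. Then y is feasible in (3) for S ∖ S′ and horizon t + Cw. Hence

$$\Phi\ \ge\ C\,F(S\setminus S',\,t+Cw)+Cw\,|S'|\ \ge\ Cw\,\big(B(t+Cw)-|P\setminus S|\big).$$

*An upper bound on Φ.* The flow f/C is feasible in the definition of F(S, t). Since S attains B(t),

$$\Phi\ \le\ C\,F(S,t)+2CwN\ =\ Cw\,\big(B(t)-|P\setminus S|+2N\big).$$

Together the two bounds give N ≥ (B(t + Cw) − B(t))/2.

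*Rounding to trees.* The arcs carrying flow contain no cycle, because lengths are positive. Moreover, *every* path along these arcs from a routed person to ω has length at most H. Otherwise, removing one unit of flow along that path would increase Φ.

Decompose the flow into N paths. Assign their visits to cells so that each path starts in its person's initial cell and each cell receives at most C visits. This is possible because place x receives at most Cc(x) visits and the initial cells are distinct. In the union of the resulting paths, replace ω by a private sink for each cell that sends flow to it.

The theorem of Chen et al. now gives disjoint in-trees that route at least N/3 people, at most C per tree. Their tree paths project to paths along flow-carrying arcs, so they have length at most H. By Lemma 1, the same number of people can be evacuated by time H + (C − 1)g ≤ t + 3Cg. □

### 7.3 The Algorithm

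Algorithm 1 cuts the time axis into intervals that shrink geometrically toward the deadline. It realizes the increment of B on each interval separately and keeps the best result.

**Algorithm 1.**

1. Set t = max{0, D + σ − ng}.
2. Apply Lemma 1 with H = t to the trees of a shortest-path forest. This evacuates as many people as there are at distance less than t from ω. Record this movement.
3. While t < D + w:
   - set C = ⌊(D + σ − t)/(3g)⌋;
   - record the movement of Lemma 6 for t and C;
   - increase t by Cw.
4. Return the recorded movement that evacuates the most people.

**Proof of Theorem 3.** Let t_0 be the initial value of t. If t_0 = 0, Step 2 moves nobody. Otherwise it finishes by t_0 + ng = D + σ. The set S of people at distance at least t_0 from ω has F(S, t_0) = 0. So Step 2 evacuates at least B(t_0) people.

Inside the loop, the remaining time s = D + σ − t satisfies s > σ − w ≥ 3σ/4 ≥ 3g. Hence C ≥ 1 and C ≥ s/(6g), and the recorded movement finishes by t + 3Cg ≤ D + σ.

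Each iteration multiplies s by at most 1 − w/(6g). Initially s = min{D + σ, ng}, and the loop runs only while s > 3σ/4. The number I of iterations therefore satisfies

$$I\le 1+6\,\frac gw\,\ln\!\big(2+2\min\{n,D/\sigma\}\big).$$

The loop ends with t ≥ D + w. By Lemma 5, B(t_0) and the I increments of B add up to at least OPT_τ(D). Step 2 realizes the first term, and Lemma 6 realizes a sixth of each increment. The best recorded movement thus evacuates at least OPT_τ(D)/(1 + 6I) people. □

## 8. Conclusions

We asked what it costs to guarantee that individually delayed evacuees still produce a strong schedule. When τ is at least the longest travel time, the worst-case slowdown lies between τ + 1 and 4τ, whatever the size of the building and of the crowd. Achieving this requires new routes as well as new departure times. The exact optimum is NP-hard to find, but it can be approached within a logarithmic factor by extending the deadline by O(τ). All these guarantees hold for every behavior model in which people keep to their routes and lag by at most τ, so no delay distribution has to be learned from drills.

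The results are worst-case bounds, and we have run no experiments. We have not determined the best factor between τ + 1 and 4τ for general buildings. We also do not know whether the logarithm in Theorem 3 is needed, or whether the dependence on δ can be removed when corridors are much longer than the delays.
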